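\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kennedy--O'Hagan calibration beyond the native space:\\
limiting criteria and convergence properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kennedy--O'Hagan (KO) method estimates unknown inputs of a computer code by
modeling the discrepancy between the code and a physical system as a Gaussian
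process. Tuo and Wu showed that its likelihood version converges to the
minimizer of the native norm of the discrepancy. They assumed that the
discrepancy lies in a subspace of the native space for every parameter value.
For the Gaussian correlation function this excludes polynomials, sinusoids,
exponentials and all non-analytic functions. We first show that, for any
continuous kernel, one parameter value with finite native norm is enough. We
then remove the native space assumption for the Gaussian correlation function.
For entire discrepancies of moderate growth, the KO criterion behaves like the
native norm integral restricted to a complex ball whose radius grows at an
explicit rate. For H\"older continuous discrepancies and a positive nugget, it
behaves like the distance to the polynomials of a degree of order
$\log n/\log\log n$. Explicit limits of the estimator and the posterior follow,
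for exact and for noisy data. They are determined by the discrepancy at infinity
in the first case and by its singularities in the second. Examples show that the
conditions on the design and the nugget cannot be dropped.
\end{abstract}

\section{Introduction}

A computer code that simulates a physical system usually has inputs whose values
are unknown. Calibration is the estimation of these inputs from physical
observations. The task is delicate because no choice of the inputs makes the
code exact, so the answer depends on how the remaining discrepancy is measured.

A chemical kinetics example from \cite{bayarri} illustrates the difficulty. The
code gives the concentration of a reactant at time $x$ as $5e^{-\theta x}$, with
an unknown rate $\theta$. In reality part of the reactant is never consumed, and
the concentration is $1.5+3.5e^{-1.7x}$. Least squares compensates for the
residue by underestimating the rate. One would like to know what a method that
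models the discrepancy does instead.

The standard method of this kind is due to Kennedy and O'Hagan \cite{ko},
abbreviated as KO below. Its asymptotic theory began with Tuo and Wu \cite{tw16}.
For a fixed kernel and exact data, their Theorem 4.2 says that the maximum
likelihood estimator tends to the value $\theta'$ that minimizes the native norm
of the discrepancy. In general $\theta'$ differs from the minimizer $\theta^*$ of
the $L_2$ norm, and this finding prompted several alternative procedures
\cite{gu,plumlee,tuo19,tw15}. Prediction by the KO method is treated in
\cite{tw18}. The strongest version of the limit theorem known to us is that of
Tuo, Wang and Wu \cite{tww}, who allow noisy data for Mat\'ern-type kernels and
quasi-uniform designs. Both limit theorems require every discrepancy to be the
image of an $L_2$ function under the kernel integral operator. For the Gaussian
correlation function, which is the one used in \cite{ko}, this is very
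restrictive. It fails for every $\theta$ in the kinetics example, and it fails
for one of the three codes in the numerical example of \cite{tw16}. Our
\textit{aim} is to identify the limit of KO calibration without any native space
assumption.

Some work on the Gaussian kernel outside calibration is closely related. Xu and
Stein \cite{xs} studied the variance estimator for monomial responses, and found
its order for constant and linear responses on equally spaced points. Dette and
Zhigljavsky \cite{dz} studied estimation of a constant mean from derivative
observations. Pramanick and Karvonen \cite{pk} bounded lengthscale estimators
for arbitrary designs on the line. The idea that data under this kernel amount
to finitely many Taylor coefficients appears in \cite{dz,xs}. It is central to
the work of Qaqish, Banerjee and Li \cite{qbl}, where the scale
$\log n/\log\log n$ arises for noisy observations of a Gaussian process. We use
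the same idea. For calibration we need the number of coefficients up to a factor
$1+o(1)$, uniformly over a family of deterministic functions.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and describe the
estimator. In Section \ref{sec:general}, Theorem \ref{th:general} gives the
conclusion of \cite{tw16} for any continuous kernel as soon as one discrepancy has
finite native norm. The principal results are Theorems \ref{th:window} and
\ref{th:rough}, which need no discrepancy of finite native norm. Theorem
\ref{th:window} in Section \ref{sec:entire} treats entire discrepancies. It shows
that KO calibration fits the analytic continuation of the code on a ball that
grows far beyond the experimental region. This leads to the explicit limit in
Theorem \ref{th:explicit}, and to the limit $1.7$ in the kinetics example.
Theorem \ref{th:rough} in Section \ref{sec:rough} treats H\"older continuous
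discrepancies, and Theorem \ref{th:kinks} gives the explicit limit for piecewise
smooth ones. Section \ref{sec:discussion} describes what remains open. Auxiliary
results and all proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^d$ is convex and compact with nonempty interior,
$\|\cdot\|$ is the Euclidean norm, and $\PP_l$ is the space of real polynomials of
total degree at most $l$. Entire functions on $\C^d$ are understood to be real on
$\R^d$ and are identified with their restrictions to $\Omega$. A design
$\D_n=\{x_1,\ldots,x_n\}$ consists of $n$ distinct points of $\Omega$. Designs
need not be nested. The fill distance is
$h(\D_n)=\max_{x\in\Omega}\min_i\|x-x_i\|$.

Let $\Phi$ be a continuous, symmetric, strictly positive definite kernel on
$\Omega$, and let $\N=\N_\Phi(\Omega)$ be its \textit{native space}, or reproducing
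kernel Hilbert space \cite{wendland}. We set $\|f\|_\N=\infty$ if $f\notin\N$. With
$\mathbf{\Phi}=(\Phi(x_i,x_j))_{ij}$ and a \textit{nugget} $\eta_n\ge0$, define
\[
\langle v,w\rangle_n=v^\T(\mathbf{\Phi}+\eta_nI)^{-1}w,\qquad
\|v\|_n^2=\langle v,v\rangle_n,\qquad v,w\in\R^n .
\]
In these expressions a function stands for its vector of values on $\D_n$. The
\textit{kernel fit} to $f$ is $u=\sum_ia_i\Phi(\cdot,x_i)$, where
$a=(\mathbf{\Phi}+\eta_nI)^{-1}(f(x_i))_i$. We have $f(x_i)-u(x_i)=\eta_na_i$ and
$\|f\|_n^2=\|u\|_\N^2+\eta_n\|a\|^2$. If $f\in\N$, then also
$\|f\|_n^2=\langle u,f\rangle_\N$. Therefore
\begin{equation}\label{fit}
\|u\|_\N\le\|f\|_n\le\|f\|_\N,\qquad
\sum_{i=1}^n(f(x_i)-u(x_i))^2\le\eta_n\|f\|_n^2 .
\end{equation}

From Section \ref{sec:entire} on, $\Phi$ is the Gaussian correlation function
\begin{equation}\label{gauss}
\Phi(s,t)=\exp\{-\phi\|s-t\|^2\},
\end{equation}
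with a fixed $\phi>0$.

\begin{definition}
For an entire function $f$ and $R>0$, the \textit{window norm} $W_R(f)$ is given by
\[
W_R(f)^2=\Big(\frac{2\phi}{\pi}\Big)^d\int_{\|x\|^2+\|y\|^2\le R^2}
|f(x+iy)|^2e^{-4\phi\|y\|^2}\,dx\,dy .
\]
\end{definition}

Steinwart, Hush and Scovel \cite{shs} showed that the native space of
(\ref{gauss}) consists of the entire functions with $\sup_RW_R(f)<\infty$, and that
$\|f\|_\N=\lim_{R\to\infty}W_R(f)$. It is a weighted copy of the Bargmann--Fock
space \cite{bargmann}.

\section{Calibration Problem}\label{sec:problem}

\subsection{Kennedy--O'Hagan Method}

Let $y^p(x)$ be the physical response and $y^s(x,\theta)$ the computer output,
where $\theta$ ranges over a compact set $\Theta\subset\R^q$. We take $y^s$ to be
known and both functions to be continuous. The discrepancy is
$\epsilon_\theta=y^p-y^s(\cdot,\theta)$. We observe $Y_i=y^p(x_i)+e_i$, where the
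errors are uncorrelated, with mean zero and variance at most $\varsigma^2$. The
data are \textit{exact} if $\varsigma=0$, and we always assume this when
$\eta_n=0$.

The KO model treats $Y-y^s(\cdot,\theta)$ as normal with mean zero and covariance
matrix $\sigma^2(\mathbf{\Phi}+\eta_nI)$. Whether $\sigma^2$ is fixed or estimated,
maximum likelihood gives the \textit{KO calibration}
\[
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|Y-y^s(\cdot,\theta)\|_n^2 .
\]
This is the estimator of \cite{tw16} if $\eta_n=0$ and that of \cite{tww} if
$\eta_n>0$. Subtracting $\|e\|_n^2$, we see that $\hat\theta_n$ minimizes
\[
M_n(\theta)=\|\epsilon_\theta\|_n^2+2\langle e,\epsilon_\theta\rangle_n .
\]
For a fixed $\sigma^2$ and a prior $\Pi$ on $\Theta$, the \textit{KO posterior} is
proportional to $\exp\{-M_n(\theta)/(2\sigma^2)\}\,\Pi(d\theta)$.

\subsection{Limiting Criteria}

Outside the native space $M_n$ diverges and has to be rescaled.

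\begin{definition}
A continuous function $L$ on $\Theta$ is a \textit{limiting criterion at scale
$a_n$} if $a_n\to\infty$ and $\sup_{\theta}|M_n(\theta)/a_n-L(\theta)|\to0$ in
probability.
\end{definition}

\begin{proposition}\label{prop:limit}
Suppose a limiting criterion has a unique minimizer $\theta^\dagger$. Then
$\hat\theta_n\to\theta^\dagger$ in probability. If $\theta^\dagger$ is in the support
of $\Pi$, the KO posterior mass of each neighborhood of $\theta^\dagger$ tends to
one in probability.
\end{proposition}

All probability statements refer to the errors, with the designs held fixed. For
exact data they are ordinary limits.

\section{Frequentist Properties for a General Kernel}\label{sec:general}

Theorem 4.2 of \cite{tw16} assumes that $\Phi$ has two continuous derivatives and
that
\begin{equation}\label{source}
\epsilon_\theta=\int_\Omega\Phi(\cdot,t)v_\theta(t)\,dt\quad\text{for all }
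\theta\in\Theta,\qquad\sup_\theta\|v_\theta\|_{L_2(\Omega)}<\infty .
\end{equation}
It concludes that $\hat\theta_n\to\theta'$ when $\theta'$ is the unique minimizer of
$\|\epsilon_\theta\|_\N$. Neither assumption is needed.

\begin{theorem}\label{th:general}
Suppose $\eta_n=0$, $h(\D_n)\to0$, and $\epsilon_\theta\in\N$ for at least one
$\theta\in\Theta$. Then every limit point of $\hat\theta_n$ minimizes
$\|\epsilon_\theta\|_\N$ over $\Theta$. In particular, $\hat\theta_n\to\theta'$ if the
minimizer $\theta'$ is unique.
\end{theorem}

The proof is a short lower semicontinuity argument of the kind used in
$\Gamma$-convergence \cite{dalmaso}. For a Mat\'ern kernel the native space is a
Sobolev space, so the theorem covers all smooth discrepancies.

The Gaussian kernel is different. Its native space contains no nonzero
polynomial \cite{minh}. The formula for $W_R$ shows that it contains no sinusoid
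or exponential either. It is then common that $\|\epsilon_\theta\|_\N=\infty$ for
every $\theta$, so that $\theta'$ is not defined. The next two sections deal with
this situation.

\section{Asymptotic Results: Entire Discrepancies}\label{sec:entire}

\subsection{Growing Windows}

We consider three sampling schemes. Each comes with a number $m_n\to\infty$, which
will turn out to be the degree up to which the data determine a Taylor
expansion.

\begin{enumerate}
\item[D1:] $d=1$, $\eta_n=0$, and the designs are arbitrary. Set $m_n=n$.
\item[D2:] $\eta_n=0$, and the design points are drawn independently from a
distribution $\mu$ on $\Omega$ with a bounded density. Set $m_n=(d!\,n)^{1/d}$.
\item[D3:] There are $c_0>0$ and a distribution $\mu$ on $\Omega$ with a bounded
density such that, for large $n$, we have $n^{-1/c_0}\le\eta_n\le n^{1-c_0}$ and
\begin{equation}\label{equi}
\Big|\frac1n\sum_{i=1}^n\psi(x_i)-\int\psi\,d\mu\Big|\le n^{-c_0}
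\quad\text{for every $1$-Lipschitz function }\psi .
\end{equation}
Set $m_n=\log(n/\eta_n)/\log\log n$.
\end{enumerate}

Under D2, all statements hold for almost every sequence of designs. Condition
(\ref{equi}) is satisfied by regular grids and, almost surely, by independent
draws from $\mu$. Scheme D3 allows a constant nugget and noisy data.

The native space assumption says that $W_R(\epsilon_\theta)$ is bounded in $R$. We
replace it by a much weaker growth condition.

\begin{enumerate}
\item[A1:] Each $\epsilon_\theta$ is entire, and
$\sup_\theta W_R(\epsilon_\theta)\le e^{o(R^2)}$ as $R\to\infty$.
\end{enumerate}

Condition A1 follows from (\ref{source}). It also holds whenever
$|\epsilon_\theta(z)|\le C\exp(C\|z\|^\gamma)$ with $\gamma<2$. To measure the effect
of the errors, put $\xi_n=0$ for exact data, and otherwise
\[
\xi_n=\varsigma\sqrt{K_n/\eta_n},\qquad
K_n=\min\big\{m_n^d,\ \dim\operatorname{span}\{\epsilon_\theta:\theta\in\Theta\}\big\}.
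\]

\begin{theorem}\label{th:window}
Let $\Phi$ be given by (\ref{gauss}). Suppose A1 and one of D1--D3 hold, and put
$R_n=\sqrt{m_n/(2\phi)}$. Then for every $\delta\in(0,1)$, uniformly in
$\theta\in\Theta$,
\begin{gather}
W_{(1-\delta)R_n}(\epsilon_\theta)-o(1)\le\|\epsilon_\theta\|_n\le
(1+o(1))\,W_{(1+\delta)R_n}(\epsilon_\theta)+o(1),\label{window}\\
\big|M_n(\theta)-\|\epsilon_\theta\|_n^2\big|\le
O_p(\xi_n)\|\epsilon_\theta\|_n+o_p(1).\label{windownoise}
\end{gather}
Moreover,
\begin{equation}\label{nearmin}
\|\epsilon_{\hat\theta_n}\|_n\le\min_{\theta\in\Theta}\|\epsilon_\theta\|_n
+O_p(\xi_n)+o_p(1).
\end{equation}
\end{theorem}

Thus KO calibration approximately minimizes the window norm at radius $R_n$.
Neither this norm nor $R_n$ involves the region $\Omega$ or the distribution $\mu$.

If $\theta\mapsto\epsilon_\theta$ is continuous into $\N$, then
$W_R(\epsilon_\theta)\to\|\epsilon_\theta\|_\N$ uniformly by Dini's theorem. Theorem
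\ref{th:window} then gives $\hat\theta_n\to\theta'$, provided that $\theta'$ is unique
and $\xi_n\to0$. This is the counterpart of the limit theorem of \cite{tww} for the
Gaussian kernel, without (\ref{source}). When the window norms are unbounded, the
limit is of a different kind.

\subsection{Explicit Limits}

Consider discrepancies of the form
\begin{equation}\label{expoly}
\epsilon_\theta(x)=\sum_{j=1}^JP_{j,\theta}(x)e^{i\omega_j^\T x}+r_\theta(x).
\end{equation}
Here $\omega_1,\ldots,\omega_J\in\R^d$ are distinct. The $P_{j,\theta}$ are complex
polynomials of degree at most $\nu$, with coefficients continuous in $\theta$,
such that the sum is real. The remainder $r_\theta$ is entire with
$\sup_\theta W_R(r_\theta)=o(R^{\nu+d/2})$. For instance, it may range over a bounded
subset of $\N$. Let $H_{j,\theta}$ be the homogeneous part of degree $\nu$ of
$P_{j,\theta}$.

\begin{theorem}\label{th:explicit}
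Let $\Phi$ be given by (\ref{gauss}). Suppose (\ref{expoly}) and one of D1--D3
hold, and $\xi_n=o(R_n^{\nu+d/2})$. Then
\begin{equation}\label{Lentire}
L(\theta)=\sum_{j=1}^Je^{\|\omega_j\|^2/(4\phi)}\int_{\|x\|\le1}|H_{j,\theta}(x)|^2dx
\end{equation}
is a limiting criterion at scale $a_n=(\phi/\pi)^{d/2}R_n^{2\nu+d}$. In addition,
for every fixed real polynomial $P$,
\begin{equation}\label{rescaled}
R_n^{-d}\,\|P(\cdot/R_n)\|_n^2\to(\phi/\pi)^{d/2}\int_{\|x\|\le1}P(x)^2dx .
\end{equation}
\end{theorem}

The condition on $\xi_n$ holds for exact data. With noisy data it holds if
$\eta_n\ge(\log n)^d$, or if $r_\theta=0$ and $\inf_n\eta_n>0$. By Proposition
\ref{prop:limit}, the KO calibration converges to the minimizer of
(\ref{Lentire}) whenever that minimizer is unique.

\begin{example}
Example 1 of \cite{tw16} has $\Omega=[-1,1]$, $\phi=1$ and three discrepancies. Two
lie in $\N$ and the third is $\sin2\pi x$. So (\ref{source}) fails, but Theorem
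\ref{th:general} applies. For the third discrepancy, Theorem \ref{th:explicit}
gives $\|\sin2\pi x\|_n^2\sim e^{\pi^2}\sqrt{n/(2\pi)}$ under D1. At $n=11$ this
leading term is about $2.6\times10^4$. The value computed in \cite{tw16} is about
$1.8\times10^4$.
\end{example}

\begin{example}\label{ex:sign}
Let $\Omega=[-1,1]$, $\Theta=[-2,2]$, $y^p(x)=x-0.01x^3$ and
$y^s(x,\theta)=\theta(x+0.01x^3)$. At $\theta=1$ the error of the code is at most
$0.02$. But $L(\theta)$ is proportional to $(1+\theta)^2$, so $\hat\theta_n\to-1$. The
calibrated code has the wrong sign at every $x\ne0$.
\end{example}

Theorem \ref{th:window} also applies to exponentially growing discrepancies.

\begin{example}\label{ex:kinetics}
In the kinetics example take $\Omega=\Theta=[0,3]$, so that
\[
\epsilon_\theta(x)=1.5+3.5e^{-1.7x}-5e^{-\theta x}.
\]
Assume D1, or D3 with $\inf_n\eta_n>0$. From the definition,
$\log W_R(e^{-\theta x})=\theta R+O(\log R)$ uniformly on $\Theta$. Hence A1 holds,
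and (\ref{window}) applied to the family $e^{-\theta x}$ gives
$\log\|e^{-\theta x}\|_n=(\theta+o(1))R_n$ uniformly.

Put $B_n=\|e^{-1.7x}\|_n$ and fix $\kappa>0$. By the triangle inequality,
$\|\epsilon_\theta\|_n/B_n$ tends to $1.5$ at $\theta=1.7$, to $3.5$ uniformly for
$\theta\le1.7-\kappa$, and to infinity uniformly for $\theta\ge1.7+\kappa$. Since
$\xi_n=O(R_n)=o(B_n)$, (\ref{nearmin}) yields $\hat\theta_n\to1.7$. So KO
calibration recovers the physical rate. In contrast $\theta^*<1.7$, because
$\epsilon_\theta$ and $\partial\epsilon_\theta/\partial\theta$ are positive on $(0,3]$
for $\theta\ge1.7$.
\end{example}

\subsection{Role of the Design}

Theorem \ref{th:general} asks only that the designs become dense. Outside the
native space, with $d\ge2$ and $\eta_n=0$, even quasi-uniformity does not
determine the limit.

\begin{example}\label{ex:grid}
Under D1, polarization of (\ref{rescaled}) gives
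\begin{equation}\label{moments}
\langle x^j,x^k\rangle_n\sim\Big(\frac\phi\pi\Big)^{1/2}
\frac{2R_n^{j+k+1}}{j+k+1},\qquad j,k\in\{0,2\},\quad R_n^2=\frac{n}{2\phi}.
\end{equation}
Now let $\Omega=[-1,1]^2$ with coordinates $(s,t)$, $\Theta=[0,1]$ and
$\epsilon_\theta=s^2-\theta t^2$, and suppose the data are exact. Under D2 or D3,
Theorem \ref{th:explicit} gives $\hat\theta_n\to1/3$. On an $n_1\times n_2$ grid with
$\eta_n=0$, the matrix $\mathbf{\Phi}$ is a Kronecker product. By (\ref{moments}),
the minimizer of $M_n$ over $\R$ is then
\[
\frac{\langle x^2,1\rangle_{n_1}\langle1,x^2\rangle_{n_2}}
{\langle1,1\rangle_{n_1}\langle x^2,x^2\rangle_{n_2}}\sim\frac{5n_1}{9n_2}.
\]
Every point of $(0,1)$ is therefore the limit of $\hat\theta_n$ along a sequence of
regular grids with bounded aspect ratio.
\end{example}

\section{Asymptotic Results: Non-analytic Discrepancies}\label{sec:rough}

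With a positive nugget, almost no smoothness is needed.

\begin{enumerate}
\item[A2:] For some $\beta\in(0,1]$, the family $\{\epsilon_\theta\}$ is bounded in the
space of $\beta$-H\"older functions on $\Omega$.
\end{enumerate}

For real $k\ge0$ let $E_k(f)=\min\{\|f-p\|_{L_2(\mu)}:p\in\PP_{\lfloor k\rfloor}\}$, and
write $\lambda_n=\eta_n/n$.

\begin{theorem}\label{th:rough}
Let $\Phi$ be given by (\ref{gauss}), and suppose A2 and D3 hold. For every
$\delta\in(0,1)$ there is $c>0$ such that, for large $n$ and all $\theta\in\Theta$,
\begin{equation}\label{rough}
E_{(1+\delta)m_n}(\epsilon_\theta)-n^{-c}\le\sqrt{\lambda_n}\,\|\epsilon_\theta\|_n
\le E_{(1-\delta)m_n}(\epsilon_\theta)+n^{-c}.
\end{equation}
Moreover,
\begin{equation}\label{roughnoise}
\sup_{\theta\in\Theta}\lambda_n\big|M_n(\theta)-\|\epsilon_\theta\|_n^2\big|
=O_p(n^{-c}).
\end{equation}
\end{theorem}

Since $\log n$ is of order $m_n\log m_n$, the terms $n^{-c}$ are negligible whenever
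$\log(1/E_k(\epsilon_\theta))=o(k\log k)$. This includes algebraic and geometric
decay of $E_k$. In this range KO calibration acts like least squares after all
polynomials of degree about $m_n$ have been regressed out. What survives the
regression is the singular part of the discrepancy.

To make this explicit, let $\Omega=[-1,1]$, let $\nu\ge1$ be an integer, and suppose
\begin{equation}\label{kinks}
\epsilon_\theta(x)=\sum_{j=1}^JA_j(\theta)\frac{(x-t_j)_+^\nu}{\nu!}+r_\theta(x).
\end{equation}
Here $t_1,\ldots,t_J\in(-1,1)$ are distinct, the $A_j$ are continuous, and
$\{r_\theta\}$ is bounded in $C^{\nu+1}[-1,1]$. Thus $A_j(\theta)$ is the jump of the
$\nu$th derivative of $\epsilon_\theta$ at $t_j$.

\begin{theorem}\label{th:kinks}
Let $\Phi$ be given by (\ref{gauss}). Suppose (\ref{kinks}) holds, and D3 holds
with $\mu$ uniform. Then
\[
L(\theta)=\sum_{j=1}^J(1-t_j^2)^{\nu+1/2}A_j(\theta)^2
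\]
is a limiting criterion at scale $a_n=n/\{2\pi(2\nu+1)\,\eta_n\,m_n^{2\nu+1}\}$.
\end{theorem}

This criterion does not depend on $\phi$, on the nugget or on $r_\theta$. If the
code reproduces the jumps of the physical response at exactly one parameter
value, KO calibration is consistent for that value, however large the smooth part
of the discrepancy may be. The nugget is essential here.

\begin{example}\label{ex:nugget}
Let $f_1=(x+\frac12)_+$, $f_2=(x-\frac12)_+$ and
$\epsilon_\theta=\theta f_1+(1-\theta)f_2$, with $\Theta=[0,1]$. Theorem
\ref{th:kinks} gives the limit $1/2$.

Now take $\eta_n=0$. Fix a design that avoids $\pm\frac12$, add the three points
$-\frac12$ and $-\frac12\pm\kappa$, and let $\kappa\to0$. The second divided difference
of $f_1$ at these points is $1/(2\kappa)$. Since $\sup|u''|\le C\|u\|_\N$, (\ref{fit})
gives $\|f_1\|_n\to\infty$. The polynomial interpolating $e^{\phi x^2}f_2$ has fixed
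degree and converges, because $f_2$ is smooth near $-\frac12$. Its product with
$e^{-\phi x^2}$ lies in $\N$, so $\|f_2\|_n$ stays bounded. From
$\|\epsilon_{\hat\theta_n}\|_n\le\|\epsilon_0\|_n$ we obtain
$\hat\theta_n\le2\|f_2\|_n/\|f_1\|_n\to0$. Placing the three points at $\frac12$ gives
the limit $1$ instead. Without a nugget, both limits therefore occur along designs
satisfying (\ref{equi}) with $\mu$ uniform.
\end{example}

\section{Further Discussion and Remarks}\label{sec:discussion}

The minimization of the native norm found in \cite{tw16} is one regime among
several. With the Gaussian correlation function, once the native norm is
infinite, the estimator is governed by whatever makes it infinite. This can be
the growth of the analytic continuation, as in Theorem \ref{th:explicit}, or a
singularity, as in Theorem \ref{th:kinks}. Neither feature reflects the size of
the error on $\Omega$. Example \ref{ex:sign} shows that the fit can be very poor.
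Example \ref{ex:kinetics} shows that the same mechanism can recover a physical
parameter that the $L_2$ projection misses.

The results have several limitations. As in the limit theorems of
\cite{tww,tw16}, the kernel is fixed and the code is cheap. We prove no rates of
convergence. Under D3 the degree $m_n$ grows very slowly, so the limits may be far
from the estimates at moderate sample sizes. Entire functions that violate A1,
but whose errors $E_k$ decay like $k^{-ck}$, can fall between Theorems
\ref{th:window} and \ref{th:rough}. Finally, when a limiting criterion has several
minimizers, the choice among them depends on lower order terms that we have not
analyzed.

\appendix
\section{Taylor Coefficients and Polynomials}\label{app:tools}

The substitution $x\mapsto\sqrt{2\phi}\,x$ turns (\ref{gauss}) into the kernel with
$\phi=1/2$ and $W_R$ into $W_{\sqrt{2\phi}R}$. It preserves $E_k$ and the conditions
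A1, A2 and D1--D3. In this appendix and in the proofs of Theorems
\ref{th:window} and \ref{th:rough} we may therefore take $\phi=1/2$, so that
$R_n=\sqrt{m_n}$. Fix $\rho\ge1$ with $\|x\|\le\rho$ on $\Omega$, put $r=2\rho+1$, and
write $m=m_n$.

Constants and the symbols $O$ and $o$ never depend on $\theta$ or on the function
being estimated. We often use that $e^{O(m)}=m^{o(m)}$, and that
$k!=m^{bm+o(m)}$ if $k=bm+O(1)$ with $b>0$. Under D3,
\begin{equation}\label{scales}
\lambda_n=m^{-m+o(m)},\qquad e^{O(m)}=n^{o(1)},\qquad m\log m\asymp\log n .
\end{equation}

For an entire function $f$ write
\[
g(z)=g_f(z)=e^{z^\T z/2}f(z)=\sum_\alpha c_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},
\qquad b_j=\sum_{|\alpha|=j}c_\alpha^2 .
\]
By \cite{shs}, $\|f\|_\N^2=\sum_jb_j$. Define
\[
T_k(f)^2=\sum_{j\le k}b_j,\qquad\|f\|_*^2=\sum_{j\ge0}4^{-j}b_j .
\]
Both are at most $\|f\|_\N^2$, and $T_k(f)\le2^k\|f\|_*$. Let $g_{\le k}$ be the Taylor
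polynomial of $g$ of degree $k$, and let $g_{>k}=g-g_{\le k}$. Denote by $\Gamma_j$ a
sum of $j$ independent standard exponential variables.

\begin{proposition}\label{prop:fock}
For every entire $f$, every $R>0$ and every integer $k\ge0$,
\begin{gather}
W_R(f)^2=\sum_{j\ge0}b_j\Pr(\Gamma_{j+d}\le R^2),\label{gamma}\\
T_k(f)\le\sqrt{e\,(k+d)!}\ \sup_{\|z\|\le1}|g(z)|,\label{local}\\
|g(z)|\le e^{2\|z\|^2}\|f\|_*,\qquad
|g_{>k}(z)|\le e^{2\|z\|^2}\frac{(2\|z\|)^k}{\sqrt{k!}}\|f\|_* .\label{tail}
\end{gather}
\end{proposition}

\begin{proof}
For $z=x+iy$ we have $|f(z)|^2e^{-2\|y\|^2}=|g(z)|^2e^{-\|z\|^2}$. The monomials are
orthogonal on balls for the weight $e^{-\|z\|^2}$. Under the density
$\pi^{-d}|z^\alpha|^2e^{-\|z\|^2}/\alpha!$, the variable $\|z\|^2$ has the law of
$\Gamma_{|\alpha|+d}$. This proves (\ref{gamma}).

For (\ref{local}), take $R=1$ and use $W_1(f)\le\sup_{\|z\|\le1}|g|$ together with
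$\Pr(\Gamma_j\le1)\ge e^{-1}/j!$.

The bounds (\ref{tail}) follow from the Cauchy--Schwarz inequality, the identity
$\sum_{|\alpha|=j}|z^\alpha|^2/\alpha!=\|z\|^{2j}/j!$, and
$\sum_{j\ge k}t^j/j!\le e^tt^k/k!$ with $t=4\|z\|^2$.
\end{proof}

Let $\|p\|_c$ be the Euclidean norm of the monomial coefficients of a polynomial
$p$, and let $N_l=\binom{l+d}{d}=\dim\PP_l$. We use the Remez inequality of Brudnyi
and Ganzburg \cite{bg}. For a convex body $\Omega$, a measurable $S\subset\Omega$ of
positive volume and $p\in\PP_l$, it states that
\[
\sup_\Omega|p|\le\Big(\frac{4d\operatorname{Vol}(\Omega)}{\operatorname{Vol}(S)}\Big)^l
\sup_S|p| .
\]

\begin{proposition}\label{prop:poly}
Let $\mu$ have a bounded density on $\Omega$. There is $C_1\ge1$ such that, for all
$l\ge1$, all nonzero $p\in\PP_l$ and all $t>0$,
\begin{gather}
\sup_{\|z\|\le r}\big(|p(z)|+\|\nabla p(z)\|\big)\le C_1^l\|p\|_c,\label{polysup}\\
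\mu\{x:|p(x)|\le t^l\|p\|_c\}\le C_1t .\label{smallball}
\end{gather}
\end{proposition}

\begin{proof}
The first bound is obtained term by term. For the second, take an axis-parallel
cube of side $s$ in $\Omega$, and represent $p$ by tensor product Lagrange
interpolation at $l+1$ equally spaced nodes per axis. The absolute values of the
coefficients of the $j$th univariate basis polynomial sum to at most
\[
\frac{(1+\rho)^l(l/s)^l}{j!\,(l-j)!}\le\Big(\frac{2e(1+\rho)}{s}\Big)^l .
\]
Hence $\|p\|_c\le C^l\sup_\Omega|p|$. The Remez inequality now shows that the subset
of $\Omega$ in (\ref{smallball}) has volume at most $4d\operatorname{Vol}(\Omega)Ct$.
\end{proof}

Write $\|f\|_\D^2=n^{-1}\sum_if(x_i)^2$ and $\|f\|_\mu=\|f\|_{L_2(\mu)}$. If $\eta_n>0$,
then $(\mathbf{\Phi}+\eta_nI)^{-1}\le\eta_n^{-1}I$, and so
\begin{equation}\label{contract}
\sqrt{\lambda_n}\,\|f\|_n\le\|f\|_\D .
\end{equation}

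\begin{proposition}\label{prop:norming}
Under D3, for large $n$ and all polynomials $p$ of degree at most $2m$,
\begin{equation}\label{norming}
\|p\|_c\le e^{O(m)}\min\{\|p\|_\mu,\|p\|_\D\}.
\end{equation}
If $f$ has bounded $\beta$-H\"older norm and $\min\{\|p\|_\mu,\|p\|_\D\}=O(1)$, then for
some $c>0$ and large $n$,
\begin{equation}\label{transfer}
\big|\,\|f-p\|_\D-\|f-p\|_\mu\big|\le n^{-c}.
\end{equation}
\end{proposition}

\begin{proof}
Taking $t=1/(2C_1)$ in (\ref{smallball}) gives $\|p\|_\mu\ge e^{-O(m)}\|p\|_c$. By
(\ref{equi}) and (\ref{polysup}),
$|\,\|p\|_\D^2-\|p\|_\mu^2|\le n^{-c_0}e^{O(m)}\|p\|_c^2$. By (\ref{scales}) this is at
most $\|p\|_\mu^2/2$ for large $n$, which proves (\ref{norming}).

By Kantorovich--Rubinstein duality, (\ref{equi}) provides a coupling of the
empirical distribution and $\mu$ with mean distance at most $n^{-c_0}$. By Jensen's
inequality, the two integrals of a function with $\beta$-H\"older constant $H$
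differ by at most $Hn^{-c_0\beta}$. For $(f-p)^2$, (\ref{norming}) and
(\ref{polysup}) give $H\le e^{O(m)}=n^{o(1)}$, and (\ref{transfer}) follows.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $\eta_n>0$. Suppose every $\epsilon_\theta$ is within $\|\cdot\|_n$-distance $\tau$ of
a nonrandom subspace $V\subset\R^n$ of dimension $K$. Then
\[
|\langle e,\epsilon_\theta\rangle_n|\le Z\|\epsilon_\theta\|_n+\tau\|e\|_n
\quad\text{for all }\theta,
\]
where $\mathrm{E}Z^2\le\varsigma^2K/\eta_n$ and
$\mathrm{E}\|e\|_n^2\le\varsigma^2/\lambda_n$.
\end{proposition}

\begin{proof}
Let $Q$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto $V$, and put
$Z=\|Qe\|_n$. The inequality follows from
$\langle e,\epsilon_\theta\rangle_n=\langle Qe,\epsilon_\theta\rangle_n+
\langle e,(I-Q)\epsilon_\theta\rangle_n$. If $\|w\|_n=1$, then
\[
\mathrm{E}\langle e,w\rangle_n^2\le\varsigma^2w^\T(\mathbf{\Phi}+\eta_nI)^{-2}w
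\le\varsigma^2/\eta_n .
\]
Summing over orthonormal bases of $V$ and of $\R^n$ gives the two moment bounds.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:limit}}

Let $U$ be an open neighborhood of $\theta^\dagger$. Choose $\kappa>0$ such that
$L\ge L(\theta^\dagger)+4\kappa$ outside $U$, and put
$U'=\{L<L(\theta^\dagger)+\kappa\}$. With probability tending to one,
$\sup|M_n/a_n-L|\le\kappa$. On this event
$\inf_{\Theta\setminus U}M_n\ge\sup_{U'}M_n+\kappa a_n$. Hence $\hat\theta_n\in U$, and
the posterior mass of $\Theta\setminus U$ is at most
$\exp\{-\kappa a_n/(2\sigma^2)\}/\Pi(U')$, which tends to zero.\hfill$\square$

\subsection{Proof of Theorem \ref{th:general}}

Let $B=\inf_\theta\|\epsilon_\theta\|_\N<\infty$, and suppose $\hat\theta_n\to\bar\theta$
along a subsequence. Let $u_n$ be the kernel fit to $\epsilon_{\hat\theta_n}$. By
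(\ref{fit}),
\[
\|u_n\|_\N\le\|\epsilon_{\hat\theta_n}\|_n=\min_\theta\|\epsilon_\theta\|_n\le B .
\]
Along a further subsequence, $u_n$ converges weakly to some $u\in\N$ with
$\|u\|_\N\le B$. Given $x\in\Omega$, choose $t_n\in\D_n$ with $t_n\to x$. Since $\Phi$ is
continuous, $\Phi(\cdot,t_n)\to\Phi(\cdot,x)$ in $\N$. Therefore
\[
u(x)=\lim\langle u_n,\Phi(\cdot,t_n)\rangle_\N=\lim u_n(t_n)
=\lim\epsilon_{\hat\theta_n}(t_n)=\epsilon_{\bar\theta}(x).
\]
Thus $\|\epsilon_{\bar\theta}\|_\N\le B$. The last assertion follows from the
compactness of $\Theta$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:window}}

We need three lemmas. The first says that a random design stably determines
polynomials of degree slightly below $m$, and admits stable interpolation in
degree slightly above $m$. Its proof combines a maximal volume selection, as in
the classical construction of Fekete points, with a union bound of the type used
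in sample compression \cite{fw}.

\begin{lemma}\label{lem:random}
Under D2 the following holds almost surely. For every $\delta\in(0,1)$ there is $C$
such that, for all large $n$:
\begin{enumerate}
\item[(a)] $\|p\|_c\le e^{Cm}\max_i|p(x_i)|$ for all $p$ of degree at most
$(1-\delta)m$;
\item[(b)] for each $i$ there is a polynomial $p_i$ of degree at most $(1+\delta)m$
with $p_i(x_i)=1$, $p_i(x_j)=0$ for $j\ne i$, and $\sup_{\|z\|\le1}|p_i|\le e^{Cm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims for one $\delta$ imply those for larger $\delta$, so it suffices to prove
them almost surely for a fixed $\delta$. For a degree $l\ge1$, let
$v_j=(x_j^\alpha)_{|\alpha|\le l}\in\R^{N_l}$, and let $V_G$ be the span of
$\{v_j:j\in G\}$.

Let $G$ and $B$ be fixed disjoint index sets with $|G|<N_l$. Conditionally on the
points indexed by $G$, choose $p\in\PP_l$ that vanishes at them and has
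$\|p\|_c=1$. Then $|p(x_j)|\le\dist(v_j,V_G)$. By independence and
(\ref{smallball}),
\begin{equation}\label{union}
\Pr\{\dist(v_j,V_G)\le t^l\text{ for all }j\in B\}\le(C_1t)^{|B|}.
\end{equation}

We next describe a deterministic selection. Let $S$ be an index set, and let $I$
be empty or a single index outside $S$. Choose $G\subset S$ to maximize $t^{-l|G|}$
times the volume of the parallelepiped spanned by $\{v_j:j\in G\cup I\}$. The
empty family has volume one. The maximum is positive, as $G=\emptyset$ shows, so
the selected vectors are linearly independent. Adding or deleting one index cannot
increase the maximum, and hence
\begin{align}
\dist(v_j,V_{G\cup I})&\le t^l\qquad(j\in S\setminus G),\label{out}\\
\dist(v_j,V_{(G\cup I)\setminus\{j\}})&\ge t^l\qquad(j\in G).\label{in}
\end{align}
By (\ref{in}), for each $j\in G$ there is $q_j\in\PP_l$ with $\|q_j\|_c\le t^{-l}$ that
equals one at $x_j$ and vanishes at the other points indexed by $G\cup I$.

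\textit{Part (a).} Take $l=\lfloor(1-\delta)m\rfloor$, $S=\{1,\ldots,n\}$ and
$I=\emptyset$, and define $t$ by $(C_1t)^{\delta/2}=1/4$. Since
$N_l\sim(1-\delta)^dn$, we have $N_l\le(1-\delta/2)n$ for large $n$. If $|G|<N_l$,
then (\ref{out}) holds for at least $\delta n/2$ indices. By (\ref{union}) and a
union bound over $G$, this has probability at most $2^n4^{-n}$. By the
Borel--Cantelli lemma, $|G|=N_l$ for all large $n$. Every $p\in\PP_l$ then equals
$\sum_{j\in G}p(x_j)q_j$, so $\|p\|_c\le nt^{-l}\max_i|p(x_i)|$.

\textit{Part (b).} Choose $\gamma\in(0,1)$ with $(1-\gamma^{1/d})^{-1}\le1+\delta/2$,
and let $s_0=\lceil\log^2n\rceil$. For $s_0\le s\le n$ put
\[
l(s)=\lceil(d!\,s)^{1/d}\rceil,\qquad
t(s)=C_1^{-1}\Big(\frac{s}{4en}\Big)^{1/\gamma}.
\]
Note that $N_{l(s)}>s$. Apply the selection with $l=l(s)$ and $t=t(s)$ to each
$I=\{i\}$ and each set $S$ of size $s$ not containing $i$.

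If $|S\setminus G|>\gamma s$, then $|G\cup I|\le s<N_l$. For a fixed triple $(i,S,G)$
of this kind, (\ref{union}) bounds the probability of (\ref{out}) by
$(s/(4en))^s$. There are at most $n(en/s)^s2^s$ triples. So the probability that
some selection has $|S\setminus G|>\gamma s$ is at most $\sum_{s\ge s_0}n2^{-s}$, which
is summable in $n$. Almost surely, then, for all large $n$ and all such $(i,S)$,
the polynomial
\[
p_{i,S}=1-\sum_{j\in G}q_j\in\PP_{l(s)}
\]
equals one at $x_i$ and vanishes at all but at most $\gamma s$ of the points indexed
by $S$. By (\ref{polysup}),
\[
\log\sup_{\|z\|\le1}|p_{i,S}|\le\log\big(1+s(C_1/t(s))^{l(s)}\big)
\le Cs^{1/d}\log\frac{en}{s}\le C'm\Big(\frac sn\Big)^{1/(2d)} .
\]

Fix $i$ and start with $S_0=\{1,\ldots,n\}\setminus\{i\}$. As long as $|S_k|\ge s_0$,
let $S_{k+1}=\{j\in S_k:p_{i,S_k}(x_j)\ne0\}$. Then $|S_k|\le\gamma^kn$, and the
process stops after $O(\log n)$ steps. The product of the polynomials $p_{i,S_k}$
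has degree at most
\[
\sum_k(\gamma^{k/d}m+1)\le(1+\delta/2)m+O(\log n).
\]
The logarithm of its supremum on the unit ball is at most
$C'm\sum_k\gamma^{k/(2d)}=O(m)$.

Fewer than $s_0$ points $x_j\ne x_i$ remain at which the product is nonzero. For
each of them, multiply by $(z-x_j)^\T(x_i-x_j)/\|x_i-x_j\|^2$. The probability that
two design points are within distance $n^{-4}$ is $O(n^{-2})$. So almost surely, for
large $n$, each of these factors is $O(n^4)$ on the unit ball. Together they add
$O(\log^2n)$ to the degree and $O(\log^3n)$ to the logarithm of the supremum. Both
amounts are $o(m)$.
\end{proof}

\begin{lemma}\label{lem:resolution}
Under each of D1--D3, every entire function $f$ satisfies
\begin{equation}\label{R1}
\|f\|_n\le m^{m/2+o(m)}\sup_{\|z\|\le r}|g_f(z)| .
\end{equation}
If moreover $\|f\|_*\le1$ and $\sum_if(x_i)^2\le\eta_n$, then
\begin{equation}\label{R2}
\sup_{\|z\|\le1}|g_f(z)|\le m^{-m/2+o(m)} .
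\end{equation}
\end{lemma}

\begin{proof}
If $p\in\PP_l$ agrees with $g=g_f$ on $\D_n$, then $e^{-z^\T z/2}p$ agrees with $f$
there. By (\ref{fit}) and (\ref{local}),
\begin{equation}\label{viapoly}
\|f\|_n\le\|e^{-z^\T z/2}p\|_\N\le\sqrt{e\,(l+d)!}\ \sup_{\|z\|\le1}|p| .
\end{equation}

\textit{Scheme D1.} Let $\omega(z)=\prod_i(z-x_i)$, and let $p\in\PP_{n-1}$ interpolate
$g$. Hermite's formula reads
\[
g(z)-p(z)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{\omega(z)}{\omega(\zeta)}
\frac{g(\zeta)}{\zeta-z}\,d\zeta .
\]
For $|z|\le1$ and $|\zeta|=r$ we have $|\omega(z)|\le(1+\rho)^n\le|\omega(\zeta)|$. Since
$r\ge3$, it follows that $\sup_{|z|\le1}|p|\le3\sup_{|z|\le r}|g|$, and
(\ref{viapoly}) gives (\ref{R1}).

Under the hypotheses of (\ref{R2}), $g/\omega$ is entire. The maximum principle on
$|z|\le\sqrt n$ and (\ref{tail}) give, for $|z|\le1$ and large $n$,
\[
|g(z)|\le(1+\rho)^ne^{2n}(\sqrt n-\rho)^{-n}=n^{-n/2+o(n)} .
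\]

\textit{Scheme D2.} Fix $\delta\in(0,1)$. Apply (\ref{viapoly}) to
$p=\sum_ig(x_i)p_i$, with $p_i$ from Lemma \ref{lem:random}(b). This gives
(\ref{R1}) with $(1+\delta)m/2$ in place of $m/2$.

For (\ref{R2}), let $l=\lfloor(1-\delta)m\rfloor$. By (\ref{tail}),
$|g_{>l}|\le m^{-(1-\delta)m/2+o(m)}$ on $\|z\|\le\rho$. Since $g$ vanishes on $\D_n$,
the same bound holds for $g_{\le l}$ on $\D_n$. By Lemma \ref{lem:random}(a) and
(\ref{polysup}), it holds for $g_{\le l}$ on the unit ball, and hence for $g$. As
$\delta$ is arbitrary, (\ref{R1}) and (\ref{R2}) follow.

\textit{Scheme D3.} We have $|f|\le|g|$ on $\R^d$, so (\ref{R1}) follows from
(\ref{contract}) and (\ref{scales}).

For (\ref{R2}), let $l=\lfloor m\rfloor$. The hypothesis gives
$\|g\|_\D\le e^{\rho^2/2}\sqrt{\lambda_n}=m^{-m/2+o(m)}$, and (\ref{tail}) gives
$|g_{>l}|\le m^{-m/2+o(m)}$ on $\|z\|\le\rho$. Hence
$\|g_{\le l}\|_\D\le m^{-m/2+o(m)}$. By (\ref{norming}) and (\ref{polysup}), the same
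bound holds for $g_{\le l}$ on the unit ball, and hence for $g$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Under each of D1--D3, for every $\delta\in(0,1)$ and all $f$ with $\|f\|_*<\infty$,
\[
T_{(1-\delta)m}(f)-o(1)\|f\|_*\le\|f\|_n\le T_{(1+\delta)m}(f)+o(1)\|f\|_* .
\]
In particular, $\|f\|_n\le e^{O(m)}\|f\|_*$.
\end{lemma}

\begin{proof}
Let $f_{>k}=e^{-z^\T z/2}g_{>k}$. By (\ref{R1}) and (\ref{tail}), for fixed $b>1$ and
$k=\lfloor bm\rfloor$,
\begin{equation}\label{highpart}
\|f_{>k}\|_n\le m^{-(b-1)m/2+o(m)}\|f\|_* .
\end{equation}
Also $\|f-f_{>k}\|_n\le\|f-f_{>k}\|_\N=T_k(f)$. Taking $b=1+\delta$ proves the upper
bound. The last assertion follows because $T_k(f)\le2^k\|f\|_*$.

For the lower bound, let $u$ be the kernel fit to $f$, and put $w=f-u$ and
$B=\|f\|_*+\|f\|_n\le e^{O(m)}\|f\|_*$. By (\ref{fit}), $\|w\|_*\le B$ and
$\sum_iw(x_i)^2\le\eta_nB^2$. With $k=\lfloor(1-\delta)m\rfloor$, (\ref{local}) and
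(\ref{R2}) give
\[
T_k(w)\le\sqrt{e\,(k+d)!}\;m^{-m/2+o(m)}B\le m^{-\delta m/2+o(m)}\|f\|_* .
\]
Finally, $T_k(f)\le\|u\|_\N+T_k(w)\le\|f\|_n+T_k(w)$.
\end{proof}

We can now prove the theorem. Let $f=\epsilon_\theta$. Markov's inequality gives
$\Pr(\Gamma_{j+d}\le2(j+d))\ge1/2$. So (\ref{gamma}) and A1 imply, uniformly in
$\theta$,
\[
b_j\le2W_{\sqrt{2(j+d)}}(f)^2\le e^{o(j)} .
\]
In particular $\sup_\theta\|\epsilon_\theta\|_*<\infty$. For $j>(1-\delta)m$, the Chernoff
bound gives
\[
\Pr(\Gamma_{j+d}\le(1-\delta)^2m)\le\Pr(\Gamma_j\le(1-\delta)j)\le e^{-\delta^2j/2}.
\]
By (\ref{gamma}), therefore,
\[
W_{(1-\delta)\sqrt m}(f)^2\le T_{(1-\delta)m}(f)^2+\sum_{j>(1-\delta)m}b_je^{-\delta^2j/2}
=T_{(1-\delta)m}(f)^2+o(1).
\]
In the other direction, with $k=\lfloor(1+\delta)m\rfloor$,
\[
W_{(1+\delta)\sqrt m}(f)^2\ge T_k(f)^2\Pr(\Gamma_{k+d}\le(1+\delta)^2m)
=(1-o(1))\,T_k(f)^2 .
\]
These two bounds and Lemma \ref{lem:taylor} prove (\ref{window}).

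For exact data (\ref{windownoise}) and (\ref{nearmin}) are trivial, so assume D3.
We apply Proposition \ref{prop:noise}. If the span of the $\epsilon_\theta$ has
dimension at most $m^d$, take $V$ to be its restriction to $\D_n$, with $\tau=0$.
Otherwise take $V$ to be the restriction of
$e^{-\|x\|^2/2}\PP_{\lfloor3m\rfloor}$. Its dimension is $O(m^d)$, and
$\tau\le m^{-m+o(m)}$ by (\ref{highpart}). Since $\|e\|_n=O_p(m^{m/2+o(m)})$, in both
cases $Z=O_p(\xi_n)$ and $\tau\|e\|_n=o_p(1)$. This proves (\ref{windownoise}).
Finally, $M_n(\hat\theta_n)\le M_n(\theta)$ implies
\[
(\|\epsilon_{\hat\theta_n}\|_n-Z)^2\le(\|\epsilon_\theta\|_n+Z)^2+4\tau\|e\|_n
\]
for every $\theta$, which gives (\ref{nearmin}).\hfill$\square$

\subsection{Proof of Theorem \ref{th:explicit}}

Here $\phi$ is general. Let $f=\sum_jP_je^{i\omega_j^\T z}$, where $P_j$ has degree at
most $\nu$ and homogeneous part $H_j$ of degree $\nu$. Substituting $x=Rv$, we get
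\[
\frac{W_R(f)^2}{R^{2\nu+d}}=\Big(\frac{2\phi}\pi\Big)^d\int_{\R^d}e^{-4\phi\|y\|^2}
\int_{\|v\|^2\le1-\|y\|^2/R^2}\Big|\sum_j\frac{P_j(Rv+iy)}{R^\nu}\,
e^{iR\omega_j^\T v-\omega_j^\T y}\Big|^2dv\,dy .
\]
For fixed $y$, $R^{-\nu}P_j(Rv+iy)\to H_j(v)$ uniformly on the unit ball. The cross
terms tend to zero by the Riemann--Lebesgue lemma. For $R\ge1$ the inner integral
is at most $Ce^{C\|y\|}$, so dominated convergence applies. Using
\[
\int_{\R^d}e^{-2\omega^\T y-4\phi\|y\|^2}dy
=\Big(\frac\pi{4\phi}\Big)^{d/2}e^{\|\omega\|^2/(4\phi)},
\]
we find that the limit is
$(\phi/\pi)^{d/2}\sum_je^{\|\omega_j\|^2/(4\phi)}\int_{\|v\|\le1}|H_j|^2$.

These are quadratic forms on a finite dimensional space, so the convergence is
uniform over bounded sets of coefficients. By the triangle inequality for $W_R$,
the remainder $r_\theta$ does not affect the limit. Hence
\[
R^{-2\nu-d}\,W_R(\epsilon_\theta)^2\to(\phi/\pi)^{d/2}L(\theta)
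\quad\text{uniformly on }\Theta .
\]
In particular A1 holds. Letting $n\to\infty$ and then $\delta\to0$ in (\ref{window})
gives $\|\epsilon_\theta\|_n^2/a_n\to L(\theta)$ uniformly. By (\ref{windownoise}),
replacing $\|\epsilon_\theta\|_n^2$ by $M_n(\theta)$ causes an error
$O_p(\xi_n\sqrt{a_n})+o_p(1)=o_p(a_n)$.

For (\ref{rescaled}), the family $\{P(t\,\cdot):0\le t\le1\}$ satisfies A1. For each
$b>0$, the substitution $x=R_nv$ and dominated convergence give
\[
R_n^{-d}\,W_{bR_n}(P(\cdot/R_n))^2\to(\phi/\pi)^{d/2}\int_{\|v\|\le b}P(v)^2dv .
\]
Apply (\ref{window}) with $b=1\pm\delta$ and let $\delta\to0$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:rough}}

Let $f=\epsilon_\theta$. The constant $c>0$ may decrease from line to line.

\textit{Upper bound.} Let $k=\lfloor(1-\delta)m\rfloor$, and let $p$ be the
$L_2(\mu)$ projection of $f$ onto $\PP_k$. Then $\|p\|_\mu=O(1)$. By (\ref{contract})
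and (\ref{transfer}),
\[
\sqrt{\lambda_n}\,\|f\|_n\le\|f-p\|_\D+\sqrt{\lambda_n}\,\|p\|_n
\le E_k(f)+n^{-c}+\sqrt{\lambda_n}\,\|p\|_n .
\]
By (\ref{norming}), $|p(z/2)|\le e^{O(m)}\max(1,\|z\|)^k$. The orthogonality of the
monomials then gives
\[
\|p\|_*^2=\pi^{-d}\int_{\C^d}|g_p(z/2)|^2e^{-\|z\|^2}dz
\le e^{O(m)}\int_{\C^d}\max(1,\|z\|)^{2k}e^{-3\|z\|^2/4}dz\le e^{O(m)}(k+d)!\,.
\]
Lemma \ref{lem:taylor} and (\ref{scales}) yield
$\sqrt{\lambda_n}\|p\|_n\le m^{-\delta m/2+o(m)}\le n^{-c}$.

\textit{Lower bound.} Let $k=\lfloor(1+\delta)m\rfloor$, and let $u$ be the kernel fit
to $f$. By (\ref{fit}) and (\ref{contract}),
\[
\|f-u\|_\D\le\sqrt{\lambda_n}\,\|f\|_n=O(1),\qquad\|u\|_\N=O(\lambda_n^{-1/2}).
\]
By (\ref{tail}), $|u(z)|\le e^{5\|z\|^2/2}\|u\|_\N$. For $x\in\Omega$, apply Cauchy's
estimate to $\zeta\mapsto u(\zeta x)$ on $|\zeta|=\sqrt k$. It shows that the
homogeneous term of degree $j$ of $u$ is at most $e^{O(k)}k^{-j/2}\|u\|_\N$ in
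absolute value on $\Omega$. The Taylor polynomial $p\in\PP_k$ of $u$ therefore
satisfies
\[
\sup_\Omega|u-p|\le e^{O(k)}k^{-k/2}\lambda_n^{-1/2}
\le m^{-\delta m/2+o(m)}\le n^{-c}.
\]
In particular $\|p\|_\D=O(1)$, and (\ref{transfer}) gives
\[
E_k(f)\le\|f-p\|_\mu\le\|f-p\|_\D+n^{-c}\le\sqrt{\lambda_n}\,\|f\|_n+2n^{-c}.
\]
This proves (\ref{rough}).

\textit{Errors.} Partition $\Omega$ into $K=O(\sqrt n)$ cells of diameter at most
$n^{-1/(2d)}$. In Proposition \ref{prop:noise}, let $V$ consist of the vectors that
are constant on the design points of each cell. By A2 and (\ref{contract}),
$\tau=O(\lambda_n^{-1/2}n^{-\beta/(2d)})$ and
$\|\epsilon_\theta\|_n=O(\lambda_n^{-1/2})$. Hence
\[
\sup_\theta\lambda_n|\langle e,\epsilon_\theta\rangle_n|
=O_p\big(\sqrt{K/n}+n^{-\beta/(2d)}\big),
\]
which proves (\ref{roughnoise}).\hfill$\square$

\subsection{Proof of Theorem \ref{th:kinks}}

Condition A2 holds with $\beta=1$. We first find the asymptotics of $E_k$. In this
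proof $P_l$ is the Legendre polynomial of degree $l$. The functions
$\sqrt{2l+1}\,P_l$ form an orthonormal basis of $L_2(\mu)$, so
\begin{equation}\label{parseval}
E_k(f)^2=\sum_{l>k}\frac{2l+1}4\Big(\int_{-1}^1fP_l\,dx\Big)^2 .
\end{equation}
Put $I_{l,0}=P_l$ and $I_{l,s+1}(t)=\int_1^tI_{l,s}(x)\,dx$. Then
\[
\int_{-1}^1\frac{(x-t)_+^\nu}{\nu!}P_l(x)\,dx=(-1)^{\nu+1}I_{l,\nu+1}(t).
\]
The identities $(2l+1)P_l=P_{l+1}'-P_{l-1}'$ and $P_l(1)=1$ give
$I_{l,s+1}=(I_{l+1,s}-I_{l-1,s})/(2l+1)$ for $l\ge1$. For fixed $\vartheta\in(0,\pi)$
and fixed $s$, we have
\[
I_{l,s}(\cos\vartheta)=\sqrt{\frac2\pi}\,\frac{\sin^{s-1/2}\vartheta}{l^{s+1/2}}
\cos\Big(\big(l+\tfrac12\big)\vartheta-\frac\pi4+\frac{s\pi}2\Big)+O(l^{-s-3/2}).
\]
For $s=0$ this is Laplace's formula \cite[Theorem 8.21.2]{szego}. The general case
follows by induction, using the recurrence and
$\cos(\alpha+\vartheta)-\cos(\alpha-\vartheta)=2\sin\vartheta\cos(\alpha+\pi/2)$.

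Write $t_j=\cos\vartheta_j$ with $\vartheta_j\in(0,\pi)$, and let
$f_\theta=\epsilon_\theta-r_\theta$. By (\ref{parseval}), uniformly in $\theta$,
\[
E_k(f_\theta)^2=\frac1\pi\sum_{l>k}l^{-2\nu-2}\Big(\sum_{j=1}^JA_j(\theta)
\sin^{\nu+1/2}\vartheta_j\,\cos(l\vartheta_j+\varphi_j)\Big)^2+O(k^{-2\nu-2}),
\]
where the phases $\varphi_j$ do not depend on $l$. Expand the square. Its constant
part is $L(\theta)/2$. The other terms oscillate in $l$ with frequencies
$2\vartheta_j$ or $\vartheta_j\pm\vartheta_{j'}$, $j\ne j'$. None of these is a multiple
of $2\pi$, so by summation by parts they contribute $O(k^{-2\nu-2})$. By Jackson's
theorem, $E_k(r_\theta)=O(k^{-\nu-1})$ uniformly. Consequently
\[
k^{2\nu+1}E_k(\epsilon_\theta)^2\to\frac{L(\theta)}{2\pi(2\nu+1)}
\quad\text{uniformly on }\Theta .
\]
Since $m_n=O(\log n)$, we have $n^{-c}m_n^{2\nu+1}\to0$ for every $c>0$, and
$a_n\to\infty$. Insert the last limit in (\ref{rough}), let $n\to\infty$ and then
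$\delta\to0$, and use (\ref{roughnoise}). This gives
$\sup_\theta|M_n(\theta)/a_n-L(\theta)|\to0$ in probability.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{bargmann} V.~Bargmann, \emph{On a Hilbert space of analytic functions and
an associated integral transform, Part I}, Comm. Pure Appl. Math., 14 (1961),
pp.~187--214.

\bibitem{bayarri} M.~J. Bayarri, J.~O. Berger, R.~Paulo, J.~Sacks, J.~A. Cafeo,
J.~Cavendish, C.-H. Lin, and J.~Tu, \emph{A framework for validation of computer
models}, Technometrics, 49 (2007), pp.~138--154.

\bibitem{bg} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for
polynomials in $n$ variables}, Math. USSR-Izv., 7 (1973), pp.~345--356.

\bibitem{dalmaso} G.~Dal Maso, \emph{An Introduction to $\Gamma$-Convergence},
Birkh\"auser, Boston, 1993.

\bibitem{dz} H.~Dette and A.~Zhigljavsky, \emph{Reproducing kernel Hilbert spaces,
polynomials, and the classical moment problem}, SIAM/ASA J. Uncertain. Quantif.,
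9 (2021); arXiv:2101.11968.

\bibitem{fw} S.~Floyd and M.~Warmuth, \emph{Sample compression, learnability, and
the Vapnik--Chervonenkis dimension}, Mach. Learn., 21 (1995), pp.~269--304.

\bibitem{gu} M.~Gu, F.~Xie, and L.~Wang, \emph{A theoretical framework of the
scaled Gaussian stochastic process in prediction and calibration}, SIAM/ASA J.
Uncertain. Quantif., 10 (2022); arXiv:1807.03829.

\bibitem{ko} M.~C. Kennedy and A.~O'Hagan, \emph{Bayesian calibration of computer
models}, J. R. Stat. Soc. Ser. B, 63 (2001), pp.~425--464.

\bibitem{minh} H.~Q. Minh, \emph{Some properties of Gaussian reproducing kernel
Hilbert spaces and their implications for function approximation and learning
theory}, Constr. Approx., 32 (2010), pp.~307--338.

\bibitem{plumlee} M.~Plumlee, \emph{Bayesian calibration of inexact computer
models}, J. Amer. Statist. Assoc., 112 (2017), pp.~1274--1285.

\bibitem{pk} S.~Pramanick and T.~Karvonen, \emph{Lengthscale estimation for the
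Gaussian kernel and deterministic response functions}, arXiv:2611.13930, 2026.

\bibitem{qbl} A.~Qaqish, S.~Banerjee, and D.~Li, \emph{Sharp asymptotic theory of
maximum likelihood estimation for Gaussian processes with an RBF kernel},
arXiv:2610.10080, 2026.

\bibitem{shs} I.~Steinwart, D.~Hush, and C.~Scovel, \emph{An explicit description
of the reproducing kernel Hilbert spaces of Gaussian RBF kernels}, IEEE Trans.
Inform. Theory, 52 (2006), pp.~4635--4643.

\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, Providence, RI, 1975.

\bibitem{tuo19} R.~Tuo, \emph{Adjustments to computer models via projected kernel
calibration}, SIAM/ASA J. Uncertain. Quantif., 7 (2019); arXiv:1705.03422.

\bibitem{tww} R.~Tuo, Y.~Wang, and C.~F.~J. Wu, \emph{On the improved rates of
convergence for Mat\'ern-type kernel ridge regression, with application to
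calibration of computer models}, SIAM/ASA J. Uncertain. Quantif., 8 (2020);
arXiv:2001.00152.

\bibitem{tw15} R.~Tuo and C.~F.~J. Wu, \emph{Efficient calibration for imperfect
computer models}, Ann. Statist., 43 (2015), pp.~2331--2352.

\bibitem{tw16} R.~Tuo and C.~F.~J. Wu, \emph{A theoretical framework for
calibration in computer models: parametrization, estimation and convergence
properties}, SIAM/ASA J. Uncertain. Quantif., 4 (2016), pp.~767--795;
arXiv:1508.07155.

\bibitem{tw18} R.~Tuo and C.~F.~J. Wu, \emph{Prediction based on the
Kennedy--O'Hagan calibration model: asymptotic consistency and other properties},
Statist. Sinica, 28 (2018), pp.~743--759.

\bibitem{wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge
University Press, Cambridge, 2005.

\bibitem{xs} W.~Xu and M.~L. Stein, \emph{Maximum likelihood estimation for a
smooth Gaussian random field model}, SIAM/ASA J. Uncertain. Quantif., 5 (2017),
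pp.~138--175.

\end{thebibliography}

\end{document}
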